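# A short proof of calmness at strong solutions in vector optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Growth conditions turn estimates for the data of an optimization problem into estimates for its solutions. For scalar problems with Lipschitz data, growth of order $m$ leads to Hölder stability of order $1/m$; see Klatte [7], Bonnans and Shapiro [4, sec. 4.4], and Klatte and Kummer [8].

For vector problems, Bednarczuk [1] works with two growth conditions, which define *strict* and *strong* solutions. Her main result, Theorem 6.1 of [1], gives calmness of order $1/2$ of the solution mapping at a strong solution $x_0$ near which the solution set is strict of order 2. The objective is assumed locally Lipschitz, and the feasible set mapping calm and Lipschitz lower semicontinuous.

We prove this theorem by applying one elementary inequality twice. The proof does not use strictness, and it gives order $1$ instead of $1/2$ (Theorem 4.1). For strong solutions of order $m\ge1$ and feasible sets with the corresponding continuity of order $p$, the same argument gives order $p/m$ (Theorem 4.2), in place of the order $p/(2m)$ in Theorem 6.2 of [1].

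One hypothesis needs a comment. The term "Lipschitz lower semicontinuous" is not defined in [1]. The proof there applies it, with fixed constants, at a variable solution near $x_0$, and we assume it in exactly this sense. If it is required only at the single point $x_0$, as in the definition of "lower Lipschitz" in [1, sec. 2], then Theorem 6.1 of [1] is false (Example 5.1). The one-point condition does suffice when the objective is constant on the nearby solutions (Proposition 5.2).

Our three auxiliary points, and the idea of contradicting minimality by means of a ball contained in the cone, come from the proof in [1]. That proof goes on to estimate a difference of objective values, and returns to the decision space through strictness and a square root. The simplification is that the radius of the ball is already the distance to be estimated, so this whole passage can be dropped. The same inequality also keeps the auxiliary points in the neighbourhood where the hypotheses hold, a matter not checked in [1].

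Related Hölder estimates appear in Bednarczuk [2, 3] and Hu and Xue [6]. We have not been able to compare our argument with the full texts of these three works, and claim no priority over them for the exponents. No result from the literature is used in our proofs.

## 2 Preliminaries

Throughout, $X$, $Y$, $U$ are normed spaces, and $B_X$, $B_Y$ are the open unit balls of $X$ and $Y$. The cone $\mathcal K\subset Y$ is closed, convex and pointed, with $\operatorname{int}\mathcal K\neq\emptyset$. Given $f_0:X\to Y$ and $\mathcal A:U\rightrightarrows X$, consider the problems

$$\mathcal K-\min f_0(x)\quad\text{subject to } x\in\mathcal A(u).\tag{$P_u$}$$

The solution set $\mathcal S(u)$ consists of those $x\in\mathcal A(u)$ for which no $y\in\mathcal A(u)$ satisfies $f_0(x)-f_0(y)\in\mathcal K\setminus\{0\}$. We fix $u_0\in U$, write $A_0=\mathcal A(u_0)$ and $S_0=\mathcal S(u_0)$, and fix $x_0\in S_0$.

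If $Y=\{0\}$, then $\mathcal S=\mathcal A$ and our theorems are trivial. We therefore take $Y\ne\{0\}$. Since $\mathcal K$ is pointed, it follows that $0\notin\operatorname{int}\mathcal K$.

Let $p,L>0$. A mapping $\Gamma:U\rightrightarrows X$ is called

- **calm of order $p$ at $(u_0,x_0)$**, with constant $L$, if there is $r>0$ such that, whenever $\|u-u_0\|<r$ and $x\in\Gamma(u)\cap(x_0+rB_X)$, some $z\in\Gamma(u_0)$ satisfies $\|x-z\|\le L\|u-u_0\|^p$;

- **lower Lipschitz of order $p$ on $C\subset\Gamma(u_0)$**, with constant $L$, if there is $r>0$ such that, whenever $\|u-u_0\|<r$ and $s\in C$, some $y\in\Gamma(u)$ satisfies $\|y-s\|\le L\|u-u_0\|^p$.

The order is omitted when $p=1$. The proof of Theorem 6.1 in [1] uses the second property with $C$ equal to the part of $S_0$ in a ball around $x_0$.

## 3 Strict and strong solutions

We take both notions from [1]. The second is needed only in the examples.

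**Definition 3.1** *The solution $x_0$ is* strong of order $m$, *with constant $\alpha>0$, if there is $r>0$ such that to every $z\in A_0\cap(x_0+rB_X)$ there corresponds $s\in S_0\cap(x_0+rB_X)$ with*

$$f_0(z)-f_0(s)+\alpha\|z-s\|^mB_Y\subset\mathcal K.\tag{1}$$

*For $m=1$ it is called* strong.

**Definition 3.2** *A set $\bar S\subset S_0$ is* strict of order 2 *if there are $\beta,r>0$ such that*

$$f_0(x)-f_0(\bar x)\notin\beta\operatorname{dist}(x,\bar S)^2B_Y-\mathcal K$$

*for all $\bar x\in\bar S$ and all $x\in A_0\cap(\bar S+rB_X)$ outside $\bar S$.*

The following inequality is our only tool. It can be viewed as an instance of the Lipschitz property of Hiriart-Urruty's oriented distance [5].

**Lemma 3.1** *Let $z,s$ satisfy (1). Then for all $u\in U$, $x\in\mathcal S(u)$ and $y\in\mathcal A(u)$,*

$$\alpha\|z-s\|^m\le\|f_0(z)-f_0(x)\|+\|f_0(s)-f_0(y)\|.\tag{2}$$

**Proof.** Otherwise $f_0(x)-f_0(y)$ lies in the open ball with centre $f_0(z)-f_0(s)$ and radius $\alpha\|z-s\|^m$. By (1) this ball is contained in $\operatorname{int}\mathcal K\subset\mathcal K\setminus\{0\}$, which contradicts $x\in\mathcal S(u)$. □

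## 4 Calmness of solutions to parametric problems

**Theorem 4.1** *Suppose that*

*(i) $f_0$ is Lipschitz in a neighbourhood of $x_0$, with constant $\ell>0$;*

*(ii) $\mathcal A$ is calm at $(u_0,x_0)$ and lower Lipschitz on $S_0\cap W$ for some neighbourhood $W$ of $x_0$, both with constant $L$;*

*(iii) $x_0$ is strong, with constant $\alpha$.*

*Then, for all $u$ near $u_0$ and all $x\in\mathcal S(u)$ near $x_0$,*

$$\operatorname{dist}(x,S_0)\le L\Big(1+\frac{2\ell}{\alpha}\Big)\|u-u_0\|.$$

*In particular, $\mathcal S$ is calm of order $1/2$ at $(u_0,x_0)$.*

**Proof.** Choose $r>0$ so small that the estimates in (i) and (ii) hold on $V=x_0+rB_X\subset W$ for $\|u-u_0\|<r$, and that every $z\in A_0\cap V$ has some $s\in S_0$ satisfying (1) with $m=1$. Put $\kappa=\ell/\alpha$ and $\varepsilon=r/(3+2\kappa)$. Let

$$\|u-u_0\|<r,\qquad \delta:=L\|u-u_0\|<\varepsilon,\qquad x\in\mathcal S(u),\qquad\|x-x_0\|<\varepsilon.$$

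Calmness gives $z\in A_0$ with $\|z-x\|\le\delta$. Then $\|z-x_0\|<2\varepsilon$, so there is $s\in S_0$ satisfying (1). Apply (2) to the solution $x_0\in\mathcal S(u_0)$ and the feasible point $s\in\mathcal A(u_0)$. The last term vanishes, and we get

$$\|z-s\|\le\kappa\|z-x_0\|<2\kappa\varepsilon.\tag{3}$$

Hence $\|s-x_0\|<r-\varepsilon$. By (ii) there is $y\in\mathcal A(u)$ with $\|y-s\|\le\delta$, and all of $x,z,s,y$ lie in $V$. Now apply (2) to $x\in\mathcal S(u)$ and $y\in\mathcal A(u)$:

$$\|z-s\|\le\kappa\big(\|z-x\|+\|s-y\|\big)\le2\kappa\delta.\tag{4}$$

Therefore $\|x-s\|\le(1+2\kappa)\delta$. The last assertion follows because $t\le t^{1/2}$ for $0\le t\le1$. □

This proves Theorem 6.1 of [1], without its strictness assumption. For higher orders only the exponents change.

**Theorem 4.2** *Let $p>0$ and $m\ge1$. Assume (i), assume (ii) with both properties of order $p$, and let $x_0$ be strong of order $m$ with constant $\alpha$. Then, for all $u$ near $u_0$ and all $x\in\mathcal S(u)$ near $x_0$,*

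$$\operatorname{dist}(x,S_0)\le L\|u-u_0\|^p+\Big(\frac{2\ell L}{\alpha}\Big)^{1/m}\|u-u_0\|^{p/m}.$$

*In particular, $\mathcal S$ is calm of order $p/m$ at $(u_0,x_0)$.*

**Proof.** Choose $r$ as before, now for the given $p$ and $m$. Put $\kappa=\ell/\alpha$ and $\delta=L\|u-u_0\|^p$, and take $\varepsilon>0$ with $3\varepsilon+(2\kappa\varepsilon)^{1/m}\le r$. Select $u,x,z,s$ as in the preceding proof.

The first application of (2) gives $\|z-s\|^m<2\kappa\varepsilon$, so again $\|s-x_0\|<r-\varepsilon$. Thus there is $y\in\mathcal A(u)\cap V$ with $\|y-s\|\le\delta$. The second application gives $\|z-s\|^m\le2\kappa\delta$. Hence $\|x-s\|\le\delta+(2\kappa\delta)^{1/m}$. □

## 5 The lower Lipschitz assumption and the order of calmness

In both examples $U=\mathbb R$, $u_0=0$, $x_0=0$, and $\mathbb R^2$ carries the maximum norm. The first shows that the set $S_0\cap W$ in (ii) cannot be replaced by $\{x_0\}$, even in the presence of strictness.

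**Example 5.1** Let $X=Y=\mathbb R^2$, $\mathcal K=\mathbb R^2_+$, $f_0(x)=x$, and

$$\mathcal A(u)=\{(a,b): a+b\ge\omega(u)|a|\},\qquad\omega(u)=\min\{|u|^{1/4},1/2\}.$$

Then $A_0=\{a+b\ge0\}$ and $S_0=\{a+b=0\}$. Since $0\in\mathcal A(u)\subset A_0$, the mapping $\mathcal A$ is calm at $(0,0)$ and lower Lipschitz on $\{0\}$.

*The solution $0$ is strong.* For $z=(a,b)\in A_0$ put $t=(a+b)/2$ and $s=z-(t,t)\in S_0$. Then $\|s\|\le\|z\|$, $\|z-s\|=t$, and $(t,t)+tB_Y\subset\mathcal K$. So (1) holds with $\alpha=m=1$.

*The set $\bar S=S_0\cap B_X$ is strict of order 2*, with $\beta=r=1$. Let $x,\bar x$ be as in Definition 3.2, and put $v=x-\bar x\ne0$ and $d=\operatorname{dist}(x,\bar S)<1$. Since $v_1+v_2\ge0$, we have $\max\{v_1,v_2\}=\|v\|$. Moreover $\|v\|>d^2$, because $\|v\|\ge d$, $\|v\|>0$ and $d<1$. Hence $v\notin d^2B_Y-\mathcal K$.

*The conclusion fails.* The linear form $(a,b)\mapsto(1-\omega(u))a+b$ has positive coefficients and is nonnegative on $\mathcal A(u)$. For each $c>0$ it vanishes at the feasible point $x(u)=(c,-(1-\omega(u))c)$, so $x(u)\in\mathcal S(u)$. We have $\|x(u)\|=c$ and, for small $u$,

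$$\operatorname{dist}(x(u),S_0)=\frac c2\,|u|^{1/4}.$$

Since $c$ can be arbitrarily small, $\mathcal S$ is not calm of order $1/2$ at $(0,0)$.

The failure is possible because nearby solutions have different objective values.

**Proposition 5.2** *Suppose that $f_0$ is constant on $S_0\cap W$, as happens when $Y=\mathbb R$ or when $x_0$ is isolated in $S_0$ and $W$ is small. Then Theorems 4.1 and 4.2 remain true when the lower Lipschitz property is assumed only on $\{x_0\}$.*

**Proof.** In both proofs, choose $y\in\mathcal A(u)$ with $\|y-x_0\|\le\delta$ instead. Then $y\in V$. Since $s\in S_0\cap V$, we have $\|f_0(s)-f_0(y)\|=\|f_0(x_0)-f_0(y)\|\le\ell\delta$. This bound is all that the second application of (2) requires of $y$. □

The exponent $p/m$ is the best possible under the hypotheses of Theorem 4.2.

**Example 5.3** Let $X=\mathbb R^2$, $Y=\mathbb R$, $\mathcal K=\mathbb R_+$, $f_0(a,b)=b$, and

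$$\mathcal A(u)=\{(a,b): b\ge\max\{|a|^m,|u|^p\}\}.$$

Here $S_0=\{0\}$. Condition (ii) holds with order $p$, because $(0,|u|^p)\in\mathcal A(u)\subset A_0$. On $A_0\cap B_X$ we have $b\ge\|(a,b)\|^m$, so $0$ is strong of order $m$. For $|u|\le1$ the point $(|u|^{p/m},|u|^p)$ belongs to $\mathcal S(u)$, and its distance from $S_0$ is $|u|^{p/m}$.

Finally, for $p=1$ and $m=2$, Theorem 4.2 gives order $1/2$, as in scalar optimization. The drop to order $1/4$ noted at the end of [1] therefore comes from the method of proof, and not from the vector nature of the problem.
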